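# How Far Apart Do Split Classes Get? On the Input Structure Left in Optimal Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Steinhardt and Hu (2023) split every CIFAR-10 class at random into two labels and found that the two halves remain unusually close in the last layer. We determine how strong this effect is at the optimum of training in a Gaussian model. The data are $n$ samples from $C\ge4$ clusters in $\mathbb R^d$, with orthogonal means of length $\tau$ and noise variance $\kappa^2$. We assume that $n\tau^2/(\kappa^2d)$ is large and that $d$ is sufficiently larger than $n$. The model is a sufficiently wide bias-free ReLU network of any fixed depth $L\ge2$, with square loss and small weight decay.

With high probability, at every global minimizer, the squared distance between different clusters exceeds the squared distance between two halves of one cluster by a factor of order $(n\tau^2/\kappa^2d)^{1/L}$. The upper and lower bounds match. Within-label variability collapses, while the class means stay a constant distance from the Simplex ETF. The proof finds the optimal value of the objective up to an additive constant, through a connection with spring balance weighing designs. We also prove a depth lower bound for an ETF classifier on arbitrary bounded inputs whose original classes are computed by a fixed network.

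## 1 Introduction

Neural Collapse (Papyan et al., 2020) describes the last layer of a trained classifier in terms of its labels. Samples with a common label merge into a point (NC1), and these points form a Simplex Equiangular Tight Frame, or ETF (NC2). In particular, all pairs of labels should end up equally far apart.

Yang et al. (2023) tested this description with labels that disagree with the natural classes of the inputs. They merged classes to obtain *coarse* labels and split classes at random to obtain *fine* labels. Both experiments left visible traces of the original classes. On Fine CIFAR-10, two *sibling* labels, meaning the two halves of one class, share a cluster early in training. They separate later, but are still closer than other pairs when training stops.

Their theorem treats coarse labels, one hidden layer and a finite training time. Its conditions imply $\tau\gg\kappa\sqrt d$, so the inputs already form tight clusters. It leaves the fine-label experiment unexplained. The closeness of siblings could be a remnant of early training that further optimization would remove, or it could be a property of the optimum. We therefore ask:

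> *When a network is fully optimized on randomly split labels, how much of the original class structure must remain, and how much can remain?*

**Our approach and findings.** We keep the Gaussian data model and the class distance matrix of Yang et al., and study global minimizers of deep ReLU networks under square loss with weight decay. Let $N$ be the number of samples per label, and put $\varepsilon^2=\kappa^2d/(N\tau^2)$. Suppose there are at least four original classes, $\varepsilon$ is small, and both $n/d$ and the normalized weight decay are at most $\varepsilon^{4/L}$. Theorem 4.1 shows that sufficiently wide networks of fixed depth $L$ then have three scales, in units where $\tau=1$.

| Pair of samples | Mean squared distance in the last layer |
|---|---|
| Same label | $O(\varepsilon^{4/L})$ |
| Sibling labels | $\Theta(\varepsilon^{2/L})$ |
| Different original classes | $\Theta(1)$ |

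First, the fine-label observation holds at the optimum, together with NC1. It needs only $\tau\gg\kappa\sqrt{d/n}$, so it includes inputs whose pairwise distances are all nearly equal.

Second, the effect has an exact order. In this setting, no minimizer separates the original classes by a factor of larger order than $\varepsilon^{-2/L}$, whatever its width.

**A result for arbitrary inputs.** Suppose the inputs are bounded and their original classes are computed by a network that does not depend on $n$. Consider networks at least that deep, of unrestricted width. Theorem 5.1 implies that a minimizer that fits the split labels needs depth $(1-o(1))\log n/\log\log n$ to have an ETF classifier.

**Takeaway.** In the Gaussian model, optimization collapses each label and keeps siblings close. At a fixed depth, adding samples brings siblings closer still, as long as the conditions above hold.

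## 2 Related Work

Most proofs of Neural Collapse treat the features as free variables (Fang et al., 2021; Zhu et al., 2021). Such models cannot tell which labels are siblings.

Súkeník et al. (2024) showed that NC2 can be suboptimal in a deep ReLU version of this model. Their competing solution stays low-rank and expands at the last ReLU, and our construction borrows this idea. They also prove NC1 by reducing to one sample per class, a reduction that we use in averaged form. They do not determine the optimal value or the optimal class means. Garrod et al. (2026) study low-rank alternatives to the ETF in a deep linear model. In both works the departure from the ETF is independent of the inputs. Here the inputs determine its direction and its size.

Among results that include the inputs, Hong and Ling (2024) and Kothapalli and Tirer (2024) treat shallow networks. Súkeník et al. (2025) prove collapse for optimal normalized ResNets and transformers as their depth tends to infinity. Zhao et al. (2026) report synthetic tasks in which input structure appears early and later gives way to the symmetric geometry.

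The closest quantitative result is that of Jacot et al. (2024), for networks ending in several *linear* layers. Balancedness makes the condition number of the last layer a root of that of the linear head, which yields NC2 as the head deepens. The exponent $1/L$ is therefore what linear theory suggests. We have a ReLU in every hidden layer, where this identity is unavailable. For $L\ge3$ the optimal cost is in fact attained, up to an additive constant, by a nonlinear network that sends all the splits through one neuron. We know of no earlier matching bounds on the input-dependent geometry of multiclass ReLU minimizers at arbitrary depth.

Our proof compares operator and Frobenius norms to obtain nearly rank-one layers, as in Timor et al. (2023). The design used in the last hidden layer comes from the theory of spring balance weighing (Jacroux and Notz, 1983; Cheng, 1987). Lemma A.3 extends its optimality certificate from scalar to vector signals, with a stability term.

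## 3 Preliminaries and Setup

There are $C$ original classes and $K=2C$ labels $a=(c,s)$, where $c\in[C]$ and $s\in\{+1,-1\}$. Sample $x_i$ has label $(c_i,s_i)$, and $y_a\in\mathbb R^K$ is the one-hot vector of label $a$. We write $h(x)$ for the last-layer representation, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $e_c$ for the standard basis of $\mathbb R^C$.

### 3.1 Measures of Collapse

Following Yang et al. (2023), let $D_{a,a'}$ be the average of $\|h(x_i)-h(x_{i'})\|^2$ over all $i$ with label $a$ and all $i'$ with label $a'$.

Let $m_a$ be the mean representation of label $a$, and let $M$ have the centered means as its rows. Let $\Sigma_W$ be the average within-label covariance, and $\Sigma_B=M^\top M/K$. Define

$$\mathsf{NC}_1=\frac1K\operatorname{tr}(\Sigma_W\Sigma_B^\dagger),\qquad \mathsf{NC}_2=\left\|\frac{MM^\top}{\|MM^\top\|_F}-\frac{I-\mathbf 1\mathbf 1^\top/K}{\sqrt{K-1}}\right\|_F .$$

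### 3.2 Training Setup

**Network.** We use a bias-free network of depth $L\ge2$:

$$h_0(x)=x,\qquad h_\ell=\operatorname{ReLU}(W_\ell h_{\ell-1})\quad(1\le\ell<L),\qquad h=h_{L-1},\qquad f=W_Lh .$$

**Objective.** We divide the regularized square loss by the weight decay $\lambda>0$:

$$\mathcal J(W)=\frac{\mathrm{MSE}}{\lambda}+\sum_{\ell=1}^L\|W_\ell\|_F^2,\qquad \mathrm{MSE}=\frac1n\sum_{i=1}^n\|f(x_i)-y_{c_i,s_i}\|^2 .$$

A network is *near-optimal* if $\mathcal J(W)\le\min\mathcal J+1$, where the minimum is over networks of the same widths. Every global minimizer is near-optimal.

**Two parts of the classifier.** Let $V$ and $\bar V$ have columns $v_c=(y_{c,+}-y_{c,-})/\sqrt2$ and $\bar v_c=(y_{c,+}+y_{c,-})/\sqrt2$. Put

$$A=V^\top W_L,\qquad \bar A=\bar V^\top W_L .$$

The part $A$ separates siblings, and $\bar A$ separates original classes. We have $\|W_L\|_F^2=\|A\|_F^2+\|\bar A\|_F^2$.

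## 4 Matching Bounds in a Synthetic Setting

**Data.** The means $\mu_1,\dots,\mu_C\in\mathbb R^d$ are orthogonal and have length $\tau$. Each class has $2N$ samples $x_i=\mu_{c_i}+\xi_i$, with independent $\xi_i\sim\mathcal N(0,\kappa^2I)$. Each class is split into equal halves, independently of the noise. Thus $n=2CN$.

**Normalization.** Dividing the inputs by $\tau$ and multiplying each layer by $\tau^{1/L}$ preserves the outputs. It multiplies all representations by one common factor and replaces $\lambda$ by $\lambda\tau^{-2/L}$. We therefore state the theorem for $\tau=1$. Define

$$\varepsilon^2=\frac{\kappa^2d}{N\tau^2},\qquad S=\begin{cases}C&L=2,\\ 2\sqrt{(C-1)^2+1}&L\ge3,\ C\text{ even},\\ 2C^2/(C+1)&L\ge3,\ C\text{ odd}.\end{cases}$$

**Theorem 4.1.** *Fix $C\ge4$ and $L\ge2$. There is $\varepsilon_0=\varepsilon_0(C,L)>0$ for which the following holds. Suppose that $\tau=1$ and*

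1. *$0<\varepsilon\le\varepsilon_0$;*
2. *$n/d\le\varepsilon^{4/L}$ and $0<\lambda\le\varepsilon^{4/L}$;*
3. *every hidden layer has width at least $\binom{C}{\lceil C/2\rceil}+C$.*

*Then, with probability at least $1-3e^{-n/2}$,*

$$\min\mathcal J=L\,(S/\varepsilon)^{2/L}+O(1),\tag{1}$$

*and every near-optimal network satisfies, for all $c\ne c'$ and all signs $s,s'$,*

$$D_{(c,s),(c,s)}=O(\varepsilon^{4/L}),\qquad D_{(c,+),(c,-)}=\Theta(\varepsilon^{2/L}),\qquad D_{(c,s),(c',s')}=\Theta(1).\tag{2}$$

*It also satisfies $\mathsf{NC}_1=O(\varepsilon^{2/L})$ and $\mathsf{NC}_2\ge3/4$. All implied constants depend only on $C$ and $L$.*

In the original units, the separation ratio is

$$\frac{D_{(c,s),(c',s')}}{D_{(c,+),(c,-)}}=\Theta\!\left(\Big(\frac{n\tau^2}{\kappa^2d}\Big)^{1/L}\right).$$

The example parameters of Yang et al., namely $\kappa=1$, $\tau=d^{0.52}$ and $n=d^{0.32}$, satisfy the conditions on the data at every fixed depth once $d$ is large. They give the ratio $\Theta(d^{0.36/L})$. The much weaker signal $\kappa=1$, $\tau=d^{0.3}$, $n=d^{0.5}$ also qualifies, and gives $\Theta(d^{0.1/L})$. For $C=10$ the required width is 262.

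Appendix A contains the proof. Separating siblings requires an amplification of order $1/\varepsilon$, which the layers share equally. For $L\ge3$, it is cheapest to amplify the sign $s_i$ in a single channel and route it to the correct output in the last hidden layer. We match this construction with a lower bound up to $O(1)$. Only $O(1)$ of the squared weight norm is then left for all other directions, which prevents the network from amplifying the class means as well.

## 5 Does the Obstruction Need Gaussian Inputs?

A weaker conclusion, about the classifier, holds without any distributional assumption on the inputs. Here we use the independent random signs of Yang et al.

**Theorem 5.1.** *Let $C,L\ge2$. Fix inputs $x_1,\dots,x_n$ in the unit ball, with original classes $c_i\in[C]$. Suppose some depth-$L$ network of total squared weight norm $R_0$ outputs $(y_{c_i,+}+y_{c_i,-})/2$ at each $x_i$. Draw the signs $s_i$ independently and uniformly, and let $\zeta\in(0,1)$. With probability at least $1-\zeta$, the following holds for every $\lambda>0$. Any network that minimizes $\mathcal J$ among depth-$L$ networks of all widths, and has $\mathrm{MSE}\le1/8$, satisfies*

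$$\frac{\|\bar A\|_F^2}{\|W_L\|_F^2}\le R_0\left(\frac{32\,CL}{\zeta^2n}\right)^{1/L}.$$

The rows of $\bar A$ are the sums of sibling classifier rows, divided by $\sqrt2$. A small ratio therefore means that sibling rows nearly cancel. If the rows of $W_L$ form a Simplex ETF, as Neural Collapse predicts, the ratio is $(C-1)/(2C-1)\ge1/3$.

Suppose one fixed network of depth $L_0$ satisfies the hypothesis for all $n$. Appending identity layers gives $R_0=O(L)$ for every $L\ge L_0$. For fixed $C$ and $\zeta$, an ETF classifier at such a depth then requires $L\log L+O(L)\ge\log n$, that is,

$$L\ge(1-o(1))\frac{\log n}{\log\log n}.$$

Appendix B proves the theorem.

## 6 Discussion

Theorem 4.1 shows that the fine-label pattern of Yang et al. survives complete optimization in a Gaussian model, and it gives the exact order of that pattern. The same minimizers satisfy NC1 and violate NC2.

Our results describe minimizers, and we do not show that gradient descent finds them. They do not cover coarse labels, cross-entropy, normalization layers or skip connections. In Theorem 4.1 the depth is fixed, and the bound within a label is only an upper bound. The restriction $C\ge4$ comes from one strict inequality in Lemma A.3. We do not know whether the depth bound in Section 5 is tight.

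## Appendix A: Proof of Theorem 4.1

Put $B=\varepsilon^{-1/L}$ and $b=(S/\varepsilon)^{1/L}=\Theta(B)$. The assumptions say that $B$ is sufficiently large, $n/d\le B^{-4}$ and $\lambda\le B^{-4}$. All constants depend only on $C$ and $L$.

### A.1 Concentration of the Noise

**Lemma A.1** (Davidson and Szarek, 2001). *For a $p\times q$ standard Gaussian matrix with $p\ge q$, each of the events $\sigma_1>\sqrt p+\sqrt q+t$ and $\sigma_q<\sqrt p-\sqrt q-t$ has probability at most $e^{-t^2/2}$.*

Let $\Xi=[\xi_1,\dots,\xi_n]$, and let $\Pi$ project onto the orthogonal complement of the means. Apply the lemma with $t=\sqrt n$, using $C\le n$ and $\kappa\sqrt d=\varepsilon\sqrt N$. With probability at least $1-3e^{-n/2}$,

$$\left|\frac{\sigma_i(\Pi\Xi)}{\varepsilon\sqrt N}-1\right|\le3B^{-2}\quad(1\le i\le n),\qquad \frac{\|(I-\Pi)\Xi\|_{\rm op}}{\varepsilon\sqrt N}\le3B^{-2}.\tag{3}$$

We fix data satisfying (3) from now on. For every $g\in\mathbb R^n$ there is then a vector $w$ in the range of $\Pi$ with

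$$\langle w,x_i\rangle=g_i\ \text{ for all }i,\qquad \|w\|\le(1+O(B^{-2}))\frac{\|g\|}{\varepsilon\sqrt N}.\tag{4}$$

Apply (4) to $g_i=-\langle\mu_c,\xi_i\rangle$ and add $\mu_c$. This gives a vector $w^{(c)}$ of norm $O(1)$ with $\langle w^{(c)},x_i\rangle=\mathbf 1[c_i=c]$.

### A.2 The Cost of Gating

Define

$$j=\lceil C/2\rceil,\qquad \beta=\frac{C-j}{j(C-1)},\qquad \theta=1-\beta^2,\qquad k=1-\frac{1-\beta}{C},\qquad Q=\frac jC-\theta\frac{j^2}{C^2}.$$

For even $C$ we have $\beta=1/(C-1)$ and $Q=(1+\beta^2)/4$. For odd $C$ we have $\beta=1/(C+1)$ and $Q=1/4$. In both cases $S=kC/\sqrt Q$ when $L\ge3$.

The first lemma is the classical design that weighs half of the objects at a time.

**Lemma A.2.** *There are nonzero vectors $\alpha_T\in\mathbb R^C$, indexed by the $j$-subsets $T\subset[C]$, such that $\sum_{T\ni c}\alpha_T=e_c$ for each $c$, and $\sum_T\|\alpha_T\|=k\sqrt{C/Q}$.*

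*Proof.* Let $\Lambda_0=I-(1-\beta)\mathbf 1\mathbf 1^\top/C$ and $\eta=j(C-j)/(C(C-1))$. For a uniformly random $T$, the matrix $\mathbb E\,\mathbf 1_T\mathbf 1_T^\top$ has eigenvalue $j^2/C=\eta/\beta$ on $\mathbf 1$ and eigenvalue $\eta$ on $\mathbf 1^\perp$. Hence $\mathbb E\,\Lambda_0\mathbf 1_T\mathbf 1_T^\top=\eta I$. The vectors $\alpha_T=\Lambda_0\mathbf 1_T/\big(\eta\binom Cj\big)$ therefore satisfy the first identity.

For every $T$ we have $\|\Lambda_0\mathbf 1_T\|^2=j-\theta j^2/C=CQ$. The average of this quantity also equals $\eta\operatorname{tr}\Lambda_0=\eta Ck$. Thus $\eta=Q/k$, and $\sum_T\|\alpha_T\|=\sqrt{CQ}/\eta=k\sqrt{C/Q}$. ∎

The next lemma will show that using several channels cannot improve on this design.

**Lemma A.3.** *For $C\ge4$ there is $c_0\in(0,1)$, depending only on $C$, with the following property. For any unit vectors $\hat u_1,\dots,\hat u_C\in\mathbb R^m$, there are a unit vector $u$ and a symmetric $C\times C$ matrix $\Lambda$, with all diagonal entries equal to $k$ and $\beta I\preceq\Lambda\preceq I$, such that for all $w\in\mathbb R^m$ and $\gamma\in[0,1]^C$,*

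$$\|\Lambda t\|^2\le Q\big(\|w\|^2-c_0\|w_\perp\|^2\big),\qquad\text{where } t_c=\frac{\gamma_c\langle w,\hat u_c\rangle}{\sqrt C}\ \text{ and }\ w_\perp=(I-uu^\top)w .$$

*Proof.* Let $U=[\hat u_1,\dots,\hat u_C]/\sqrt C$ and $\Gamma=UU^\top$, so that $\operatorname{tr}\Gamma=1$. Let $1-\nu$ be the top eigenvalue of $\Gamma$, with unit eigenvector $u$. Set

$$\Lambda=I-(1-\beta)U^\top U .$$

This matrix has the required diagonal and spectrum. Since $(U^\top U)^2\preceq(1-\nu)U^\top U$,

$$\Lambda^2\preceq I-\big(\theta+(1-\beta)^2\nu\big)U^\top U .$$

By convexity in $\gamma$, it suffices to treat $\gamma=\mathbf 1_T$ for a subset $T\subset[C]$. The empty set is trivial. For nonempty $T$, put $\Gamma_T=U\operatorname{diag}(\mathbf 1_T)U^\top$. Then $\|t\|^2=w^\top\Gamma_Tw$ and $Ut=\Gamma_Tw$, so

$$\|\Lambda t\|^2\le w^\top\psi(\Gamma_T)w,\qquad \psi(z)=z-\theta z^2-(1-\beta)^2\nu z^2 .$$

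Let $z_1\ge z_2\ge\cdots\ge0$ be the eigenvalues of $\Gamma_T$. Since $\Gamma_T\preceq\Gamma$ and $\operatorname{tr}\Gamma_T=|T|/C$,

$$\sum_{i\ge2}z_i\le\nu,\qquad |T|/C-\nu\le z_1\le|T|/C.\tag{5}$$

*Step 1: every eigenvalue $z$ of $\Gamma_T$ satisfies $\psi(z)\le Q-c_1\nu$, for some $c_1=c_1(C)>0$.* The roots $z_-<z_+$ of $z-\theta z^2=Q$ are as follows.

| | $z_-$ | $z_+$ | $\theta(z_+-z_-)$ | $(1-\beta)^2z_+^2$ |
|---|---|---|---|---|
| $C\ge4$ even | $\frac12$ | $\frac12+\frac1{C(C-2)}$ | $\beta^2\le\frac19$ | $>\frac19$ |
| $C\ge5$ odd | $\frac{C+1}{2(C+2)}$ | $\frac{C+1}{2C}$ | $\beta\le\frac16$ | $\frac14$ |

In both cases the open interval $(z_-,z_+)$ contains no multiple of $1/C$. We also have $z_+\le2z_-$ and

$$\theta(z_+-z_-)<(1-\beta)^2z_+^2.\tag{6}$$

If $z<1/5$, then $\psi(z)\le1/5\le Q-\nu/20$. If $z\ge1/5$ and $z\notin(z_-,z_+)$, then $\psi(z)\le Q-(1-\beta)^2\nu/25$.

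Now let $z\in(z_-,z_+)$. We claim that $z_+-z\le\nu$. If $z=z_1$, then $|T|/C>z_-$ forces $|T|/C\ge z_+$, and the claim follows from (5). Otherwise $\nu\ge z\ge z_+-z$. Therefore

$$\psi(z)-Q=\theta(z-z_-)(z_+-z)-(1-\beta)^2\nu z^2\le-\nu z^2\left[(1-\beta)^2-\theta\,\frac{z-z_-}{z^2}\right].$$

The function $(z-z_-)/z^2$ increases on $(0,2z_-]$. The bracket is thus at least its value at $z_+$, which is positive by (6). This completes Step 1 and gives

$$\|\Lambda t\|^2/Q\le\|w\|^2-(c_1/Q)\,\nu\|w\|^2.\tag{7}$$

*Step 2: a loss in the directions orthogonal to $u$.* Let $g$ be a top unit eigenvector of $\Gamma_T$. We have $z_1\ge1/C$ and $z_1gg^\top\preceq\Gamma$. Taking traces on $u^\perp$ gives $\|g_\perp\|^2\le C\nu$. Hence

$$\langle w,g\rangle^2\le\big(|\langle w,u\rangle|+\sqrt{C\nu}\,\|w_\perp\|\big)^2\le\|w\|^2-\tfrac12\|w_\perp\|^2+2C\nu\|w\|^2 .$$

Moreover $\psi(z_1)\le Q$, and $\psi(z_i)\le\nu$ for $i\ge2$. As $Q\ge1/4$, we obtain

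$$\|\Lambda t\|^2/Q\le\|w\|^2-\tfrac12\|w_\perp\|^2+(2C+4)\,\nu\|w\|^2.\tag{8}$$

Take the convex combination of (7) and (8) in which the terms in $\nu$ cancel. Its weights are positive and depend only on $C$, which proves the lemma. ∎

### A.3 A Network of Small Norm

**Lemma A.4.** *Some network of the given widths fits the labels exactly and has $\sum_\ell\|W_\ell\|_F^2\le Lb^2+O(1)$.*

*Proof.* Use the vectors $w^{(c)}$ to compute the $C$ class indicators in the first layer. Copy them through all hidden layers, and send indicator $c$ to the output $y_{c,-}$. This costs $O(1)$. It remains to add $\sqrt2\,v_{c_i}\mathbf 1[s_i=+]$ to the output. Unused neurons receive zero weights.

Suppose $L=2$. For each $c$, add a neuron with pre-activations $\sqrt{\varepsilon/2}\,(1+s_i)\mathbf 1[c_i=c]$. We use (4) for the term in $s_i$ and $w^{(c)}$ for the other term, so the incoming vector has squared norm at most $1/\varepsilon+O(1)$. The outgoing vector is $v_c/\sqrt\varepsilon$. The total cost is at most $2C/\varepsilon+O(1)=2b^2+O(1)$.

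Suppose $L\ge3$, and put $q_\ell=\sqrt{2/C}\,\varepsilon b^\ell$. Add one first-layer neuron with pre-activations $q_1(1+s_i)/2$. Using (4) and $\sum_cw^{(c)}$, its incoming vector has norm at most

$$(1+O(B^{-2}))\frac{q_1\sqrt n}{2\varepsilon\sqrt N}+O(q_1)=b+O(1/B).$$

In each of the layers $2,\dots,L-2$, multiply this neuron by $b$. Its value at layer $L-2$ is $q\mathbf 1[s_i=+]$, where $q=q_{L-2}=\Theta(B^{-2})$. The cost so far is at most $(L-2)b^2+O(1)$.

For each $j$-subset $T$, put $\omega_T=(\sqrt2\|\alpha_T\|/q)^{1/2}$ and add to layer $L-1$ the neuron

$$\operatorname{ReLU}\Big(\omega_Tq\mathbf 1[s_i=+]-\omega_Tq\sum_{c\notin T}\mathbf 1[c_i=c]\Big)=\omega_Tq\,\mathbf 1[s_i=+,\ c_i\in T].$$

Give it the outgoing vector $\sqrt2\,V\alpha_T/(\omega_Tq)$, whose norm is $\omega_T$. By Lemma A.2 the output is correct. The weights from the class indicators cost $O(q)$. The remaining weights cost

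$$2\sum_T\omega_T^2=\frac{2\sqrt2\,k\sqrt{C/Q}}{q}=\frac{2S}{\varepsilon b^{L-2}}=2b^2 .\qquad∎$$

### A.4 Analysis of Near-Optimal Weights

Fix a near-optimal network. Lemma A.4 gives

$$\mathcal J\le Lb^2+O(1),\qquad \|W_\ell\|_F=O(B)\ \text{ for all }\ell,\qquad \mathrm{MSE}=O(B^{-2}).\tag{9}$$

By (3) and (9),

$$\frac{\|W_1\Xi\|_F^2}{\varepsilon^2N}\le\big(\|W_1\Pi\|_F+O(1/B)\big)^2\le\|W_1\Pi\|_F^2+O(1).\tag{10}$$

A *tuple* consists of one sample $x_{c,s}=\mu_c+\xi_{c,s}$ from each label. Below, $\mathbb E$ denotes the average over uniformly random tuples. For a tuple, define

$$p_c=x_{c,+}-x_{c,-},\qquad \delta_c=h(x_{c,+})-h(x_{c,-}),\qquad \Delta=[\delta_1,\dots,\delta_C],$$

$$r^2=\frac1K\sum_{c,s}\|f(x_{c,s})-y_{c,s}\|^2,\qquad \rho^2=\frac1{2\varepsilon^2}\sum_c\|W_1p_c\|^2 .$$

Then $\mathbb Er^2=\mathrm{MSE}$ and

$$A\delta_c=\sqrt2\,e_c+O(r).\tag{11}$$

Since $\|W_1p_c\|^2\le2\|W_1\xi_{c,+}\|^2+2\|W_1\xi_{c,-}\|^2$, the left side of (10) is an upper bound on $\mathbb E\rho^2$.

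Define the cost of a tuple and a nonnegative remainder by

$$\Phi=\frac{r^2}\lambda+\rho^2+\sum_{\ell=2}^{L-2}\|W_\ell\|_{\rm op}^2+\|W_{L-1}\|_F^2+\|A\|_F^2,$$

$$R=\|W_1(I-\Pi)\|_F^2+\sum_{\ell=2}^{L-2}\big(\|W_\ell\|_F^2-\|W_\ell\|_{\rm op}^2\big)+\|\bar A\|_F^2 .$$

When $L=2$, the term $\|W_{L-1}\|_F^2$ is omitted from $\Phi$. By (10),

$$\mathbb E\Phi+R\le\mathcal J+O(1).\tag{12}$$

Call a tuple *regular* if $\Phi\le2Lb^2$. A regular tuple has $r=O(1/B)$ and $\rho=O(B)$.

**Lemma A.5.** *For each regular tuple there is an invertible $C\times C$ matrix $H$, with $\|H^{-1}\|_{\rm op}=O(B^{-2})$, such that*

$$\Phi\ge Lb^2-O(1)+\|A-H\Delta^\top\|_F^2+c_0\,\sigma_2(W_{L-1})^2\,\mathbf 1[L\ge3].$$

*Proof.* Suppose $L\ge3$. Put $u_c=h_{L-2}(x_{c,+})-h_{L-2}(x_{c,-})$ and $P=\prod_{\ell=2}^{L-2}\|W_\ell\|_{\rm op}$. Each $u_c$ is nonzero by (11). Since ReLU is 1-Lipschitz,

$$\sum_c\|u_c\|^2\le2\varepsilon^2\rho^2P^2=O(B^{-4}).\tag{13}$$

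Apply Lemma A.3 to $\hat u_c=u_c/\|u_c\|$, and set

$$H=(CQ)^{-1/2}\Lambda\operatorname{diag}(1/\|u_c\|),\qquad G=H\Delta^\top .$$

The bound on $H^{-1}$ follows from (13) and $\Lambda\succeq\beta I$.

The secant slopes of ReLU lie in $[0,1]$. So the coordinate of $\delta_c$ belonging to a row $w$ of $W_{L-1}$ equals $\gamma_c\langle w,u_c\rangle$ for some $\gamma_c\in[0,1]$. The corresponding column of $G$ is $\Lambda t/\sqrt Q$, with $t$ as in Lemma A.3. Summing that lemma over the rows gives

$$\|G\|_F^2\le\|W_{L-1}\|_F^2-c_0\|W_{L-1}(I-uu^\top)\|_F^2\le\|W_{L-1}\|_F^2-c_0\,\sigma_2(W_{L-1})^2 .$$

Consequently,

$$\Phi\ge\frac{r^2}\lambda+\Big[\rho^2+\sum_{\ell=2}^{L-2}\|W_\ell\|_{\rm op}^2+2\langle A,G\rangle\Big]+\|A-G\|_F^2+c_0\,\sigma_2(W_{L-1})^2 .$$

We now use (11), (13), $\Lambda_{cc}=k$, and the inequality $\sum_c\|u_c\|^{-1}\ge C^{3/2}(\sum_c\|u_c\|^2)^{-1/2}$. They give

$$\langle A,G\rangle=\frac1{\sqrt{CQ}}\sum_c\frac{\langle\Lambda e_c,A\delta_c\rangle}{\|u_c\|}\ge(1-O(r))\frac{kC}{\sqrt Q\,\varepsilon\rho P}=(1-O(r))\frac S{\varepsilon\rho P}>0 .$$

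The bracket is a sum of $L$ positive terms, counting $\langle A,G\rangle$ twice. By the AM–GM inequality it is at least

$$L\big(\rho P\langle A,G\rangle\big)^{2/L}\ge Lb^2-O(B^2r).$$

Finally, $r^2/\lambda-O(B^2r)\ge B^4r^2-O(B^2r)\ge-O(1)$.

Suppose $L=2$. Take $H=I/(\sqrt2\varepsilon)$ and $G=H\Delta^\top$, and recall that $\varepsilon=B^{-2}$. Then $\|G\|_F\le\rho$, and (11) gives $\langle A,G\rangle\ge(1-O(r))C/\varepsilon$. Hence $\Phi\ge r^2/\lambda+2b^2-O(B^2r)+\|A-G\|_F^2$, and we conclude in the same way. ∎

An irregular tuple has $\Phi>2Lb^2$, so $\Phi\ge Lb^2-O(1)$ holds for all tuples. Together with (12) and Lemma A.4, this proves (1).

Choose a constant $c_2>0$ such that $X:=\Phi-Lb^2+c_2\ge1$ for every tuple. By (9) and (12),

$$\mathbb EX=O(1),\qquad R=O(1).\tag{14}$$

By (10), we also have $\mathbb E\sum_{c,s}\|W_1\xi_{c,s}\|^2=O(\varepsilon^2B^2)$. Markov's inequality now provides a tuple with $X=O(1)$ and $\|W_1\xi_{c,s}\|=O(\varepsilon B)$ for all $c,s$. We call it the *good tuple*. It is regular because $B$ is large. Lemma A.5 for this tuple, together with $R=O(1)$, yields

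$$\|W_1\mu_c\|=O(1),\qquad \sigma_2(W_\ell)=O(1)\quad(2\le\ell\le L-1),\qquad \|\bar A\|_F=O(1).\tag{15}$$

### A.5 Bounding the Three Distances

By (9), we have $\|h(x)-h(x')\|\le O(B^{L-2})\|W_1(x-x')\|$ for all $x,x'$. With (10) and $\varepsilon=B^{-L}$, this gives

$$\frac1N\sum_{i=1}^n\|h(x_i)-h(\mu_{c_i})\|^2=O(B^{-2}).\tag{16}$$

The norm bounds alone would allow $\|h(\mu_c)\|$ to be as large as $B^{L-2}$. We exclude this by comparing areas.

**Lemma A.6.** *For every $c$, $\|h(\mu_c)\|=O(1)$.*

*Proof.* Use the good tuple, and let $x(z)=x_{c,-}+zp_c$ for $z\in[0,1]$. On this segment $\|W_1(x(z)-\mu_c)\|=O(\varepsilon B)$. It follows that

$$\|W_1x(z)\|=O(1),\qquad \|h(x(z))-h(\mu_c)\|=O(1/B).$$

Since $\|Ah(x_{c,-})\|=O(1)$ and $\|A\|_F=O(B)$, we also have $\|Ah(x(z))\|=O(1)$ throughout the segment.

Apart from finitely many points, $[0,1]$ is a union of open intervals on which all activations are constant. On each such interval, $h=h(x(z))$ and its derivative $h'$ in $z$ satisfy

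$$h=JW_1x(z),\qquad h'=JW_1p_c .$$

Here $J$ is the product of $W_{L-1},\dots,W_2$ interleaved with diagonal $0/1$ matrices. In particular $\|h'\|=O(1/B)$.

Write $\|h\wedge h'\|$ for the area of the parallelogram spanned by $h$ and $h'$. A linear map multiplies areas by at most the product of its two largest singular values. By (9) and (15),

$$\|h\wedge h'\|\le O(B^{L-2})\,\|W_1x(z)\|\,\|W_1p_c\|=O(1/B).$$

By (11), $\int_0^1Ah'\,dz=A\delta_c$ has norm at least 1. Hence $\|Ah'\|\ge1$ at some point $z$ of one of the intervals. If $h\ne0$ there, split $h'$ into its components parallel and orthogonal to $h$. This gives

$$1\le\|Ah'\|\le\frac{\|h'\|\,\|Ah\|+\|A\|_{\rm op}\|h\wedge h'\|}{\|h\|}=\frac{O(1)}{\|h\|}.$$

So $\|h(x(z))\|=O(1)$ at this point in either case, and the lemma follows. ∎

**Different labels.** Equation (16) and Lemma A.6 give $D_{(c,+),(c,-)}=O(B^{-2})$ and $D_{(c,s),(c',s')}=O(1)$.

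For the lower bounds, Jensen's inequality gives $D_{a,a'}\ge\|m_a-m_{a'}\|^2$. By (9),

$$W_Lm_a=y_a+O(1/B).\tag{17}$$

Thus $\|A(m_{c,+}-m_{c,-})\|\ge1$, and $\|A\|_F=O(B)$ implies $D_{(c,+),(c,-)}=\Omega(B^{-2})$. Likewise $\|\bar A(m_{c,s}-m_{c',s'})\|\ge1/2$ for $c\ne c'$, and $\|\bar A\|_F=O(1)$ implies $D_{(c,s),(c',s')}=\Omega(1)$.

**The same label.** For the good tuple, $A\Delta=\sqrt2I+O(1/B)$ and $\|\Delta\|_F=O(1/B)$. Hence $A$ has rank $C$ and $\|A^\dagger\|_{\rm op}=O(1/B)$. Put $\delta_c^*=\sqrt2A^\dagger e_c$, and let $Z$ project onto $\ker A$. We claim that every tuple satisfies

$$\|\delta_c-\delta_c^*\|^2=O(B^{-4}X).\tag{18}$$

For a regular tuple, $\Delta^\top Z=H^{-1}(H\Delta^\top-A)Z$ has norm $O(B^{-2}\sqrt X)$ by Lemma A.5. The remaining component is

$$(I-Z)\delta_c-\delta_c^*=A^\dagger(A\delta_c-\sqrt2e_c)=O(r/B)=O(B^{-2}).$$

As $X\ge1$, this proves (18) for regular tuples.

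For an irregular tuple, $X\ge\Phi/2\ge\max\{Lb^2,\rho^2/2\}$. The Lipschitz bound gives $\|\delta_c\|^2=O(B^{-4}\rho^2)$, and $\|\delta_c^*\|^2=O(B^{-2})$. Both are $O(B^{-4}X)$, so (18) holds again.

In a random tuple, $x_{c,+}$ and $x_{c,-}$ are independent. By (14) and (18),

$$\tfrac12\big(D_{(c,+),(c,+)}+D_{(c,-),(c,-)}\big)=\mathbb E\|\delta_c-\mathbb E\delta_c\|^2\le\mathbb E\|\delta_c-\delta_c^*\|^2=O(B^{-4}).$$

This completes the proof of (2).

**The collapse measures.** By (17), $W_LM^\top=I-\mathbf 1\mathbf 1^\top/K+O(1/B)$. Since its rows are centered, $M$ therefore has rank exactly $K-1$, and $\sigma_{K-1}(M)=\Omega(1/B)$. Hence

$$\mathsf{NC}_1\le\operatorname{tr}(\Sigma_W)\,\|\Sigma_B^\dagger\|_{\rm op}=O(B^{-4})\,O(B^2)=O(\varepsilon^{2/L}).$$

By (16), $M$ is within $O(1/B)$ of the matrix whose row $(c,s)$ is $h(\mu_c)-\frac1C\sum_{c'}h(\mu_{c'})$. That matrix has rank at most $C-1$. The bounds on the means above give $\|M\|_F=\Theta(1)$. Therefore

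$$\frac{\operatorname{tr}(MM^\top)}{\|MM^\top\|_F}\le\sqrt{C-1}+O(1/B).$$

Using $M^\top\mathbf 1=0$, we conclude that for large $B$,

$$\mathsf{NC}_2^2=2-\frac{2\operatorname{tr}(MM^\top)}{\sqrt{2C-1}\,\|MM^\top\|_F}\ge2-\sqrt2-O(1/B)\ge\frac9{16}.$$

This proves Theorem 4.1. ∎

## Appendix B: Proof of Theorem 5.1

**Lemma B.1** (Golowich et al., 2018, Theorem 1). *Let $\mathcal F$ be the class of scalar bias-free ReLU networks of depth $L$, of any widths, in which every layer has Frobenius norm at most 1. For points $x_1,\dots,x_p$ in the unit ball and independent uniform signs $s_i$,*

$$\mathbb E\sup_{g\in\mathcal F}\sum_{i=1}^ps_ig(x_i)\le\big(\sqrt{2L\log2}+1\big)\sqrt p .$$

For $L\ge2$ the right side is at most $2\sqrt{Lp}$. Apply the lemma to each original class. The suprema are nonnegative, so the Cauchy–Schwarz and Markov inequalities give, with probability at least $1-\zeta$,

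$$\sum_{c=1}^C\ \sup_{g\in\mathcal F}\sum_{i:\,c_i=c}s_ig(x_i)\le\frac{2\sqrt{LCn}}\zeta.\tag{19}$$

Take a minimizer as in the theorem. Replace $W_L$ by $VV^\top W_L$, and add the network of squared norm $R_0$ in parallel. The component of each training error in the range of $V$ is unchanged, and the component in the range of $\bar V$ becomes zero. The total squared norm changes by $R_0-\|\bar A\|_F^2$. Minimality therefore gives

$$\|\bar A\|_F^2\le R_0.\tag{20}$$

Rescaling the layers by positive factors with product 1 preserves $f$. By the AM–GM inequality, all layers of the minimizer thus have the same Frobenius norm. So $g_c=f_{c,+}-f_{c,-}$ belongs to $\sqrt2\,\|W_L\|_F^L\,\mathcal F$.

For each sample,

$$\|f(x_i)-y_{c_i,s_i}\|^2\ge\tfrac12\big(g_{c_i}(x_i)-s_i\big)^2 .$$

Hence $\mathrm{MSE}\le1/8$ and Cauchy–Schwarz imply $\sum_is_ig_{c_i}(x_i)\ge n/2$. Comparing with (19) gives

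$$\|W_L\|_F^{2L}\ge\frac{\zeta^2n}{32\,CL}.$$

Together with (20), this proves the theorem. ∎
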